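# WHEN TIME VARYING EXTREMES CAN BE ESTIMATED AT THE STATIONARY RATE

Claude

*Autonomous unpublished manuscript*

**Abstract.** We observe independent heavy tailed variables whose laws depend on a time or covariate $t\in[0,1]^d$, at regularly spread points. With smoothness $\beta$ and second order parameter $\rho$, the usual local estimators of the tail index converge at the rate $n^{-1/(2+d/\beta+1/\rho)}$. We assume that the log-quantile function is bi-Lipschitz on the exponential scale and that Hall's expansion holds in the $\beta$-Hölder norm in $t$. We prove that the minimax rate in the uniform norm, for the tail index and for normalized extreme log-quantiles, is then $n^{-\rho/(2\rho+1)}$ if $\beta>d\rho$, $n^{-\rho/(2\rho+1)}\log n$ if $\beta=d\rho$, and $(\log n/n)^{\beta/(2\beta+d)}$ if $\beta<d\rho$. In the first case the whole curve is estimated as fast as a single index from an i.i.d. sample. Given upper bounds on the smoothness and the Lipschitz constant, one estimator attains these rates without knowing $\beta$ or $\rho$, except that $n$ becomes $n/\log\log n$ in the first case. This loss is unavoidable.

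## 1. INTRODUCTION

A monitoring system has to report, at every time, how unusual a large measurement is. Durrieu, Grama, Pham and Tricot (2013) met this question when they used the closing speed of oyster valves as an indicator of water quality. They fit a Pareto law to the observations that lie in a window around $t$ and above a threshold. Similar schemes are used for financial losses (de Haan and Zhou (2021); Li and Peng (2026)) and for general covariates (Gardes and Girard (2008); Goegebeur et al. (2015); Yoshida (2023), with splines).

These methods discard data twice. Suppose that the tail index $\gamma_t$ has smoothness $\beta$ and that the second order parameter is $\rho$. A window of side $h$ and an exceedance probability $u$ give an error of order $h^\beta+u^\rho+(nh^du)^{-1/2}$, which is at best

$$n^{-1/(2+d/\beta+1/\rho)}.\tag{1.1}$$

Durrieu et al. obtain (1.1), up to a logarithm, for $d=1$ and $\beta\le1$. They select the threshold from the data, for a given bandwidth. The rate (1.1) is slower than the regression rate $n^{-1/(2+d/\beta)}$ of Stone (1982). It is also slower than the i.i.d. tail index rate $n^{-1/(2+1/\rho)}$ of Hall and Welsh (1984).

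In this article we show that, up to logarithms, $d/\beta+1/\rho$ can be replaced by $\max(d/\beta,1/\rho)$ when the remainder in Hall's expansion is small in Hölder norm, and not just in the uniform norm. The standard parametric families with Hölder parameters have this property, with an arbitrarily small loss in $\rho$. The Pareto mixture of Durrieu et al. is one of them. Under this assumption, the change in the fitted Pareto parameter between two consecutive high thresholds is a small *and smooth* function of $t$. It can therefore be estimated on a wide window. We add up these changes, using wider windows as the threshold rises. We determine the exact minimax rate in the uniform norm and the exact cost of adaptation.

Several ingredients are borrowed. Telescoping over two resolutions is the principle of sparse grids and multilevel Monte Carlo (Heinrich (2001); Dũng et al. (2018); see Neumann (2000) in statistics). We use the variational formula for tail means of Rockafellar and Uryasev (2000), whose insensitivity to a preliminary quantile was exploited by Olma (2021). Our selection rules follow Lepski (1990) and Goldenshluger and Lepski (2011). For i.i.d. data, the $\log\log n$ cost of adaptation is due to Carpentier and Kim (2015). The lower bound for $\beta=d\rho$ uses a random path in a tree, as in Arias-Castro et al. (2008).

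Section 2 introduces the model and the estimators. Section 3 gives the minimax rates, an extension to other conditions on the remainder, and examples. Section 4 treats the choice of the bandwidths, and Section 5 concludes. The proofs are in Section 6.

## 2. MODEL AND ESTIMATOR

Let $X_1,\dots,X_n$ be independent, where $X_i$ has distribution function $F_{t_i}$ and the points $t_i\in[0,1]^d$ are nonrandom. Let $\mathcal D_j$ be the partition of $[0,1]^d$ into $2^{jd}$ dyadic cubes. We assume throughout:

**D.** The indices are split into two sets $I_1,I_2$. Each dyadic cube $Q$ of volume $|Q|\ge(\log n)^2/n$ contains between $n|Q|/c_D$ and $c_Dn|Q|$ points from each set, where $c_D$ is a constant.

This holds for $t_i=i/n$, split by parity. It also holds, with probability tending to one, for i.i.d. covariates whose density is bounded away from zero and infinity.

Put $g_t(v)=\log F_t^{-1}(1-e^{-v})$, with $\log x=-\infty$ for $x\le0$. We may write $Y_i=\log X_i=g_{t_i}(U_i)$, where $U,U_1,\dots,U_n$ are independent standard exponential variables.

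We write $\|f\|=\|f\|_0$ for the uniform norm on $[0,1]^d$, taking the maximum over coordinates when $f$ is vector valued. For $\beta>0$ and $k=\lceil\beta\rceil-1$, the norm $\|f\|_\beta$ is the sum of the uniform norms of the derivatives of order at most $k$ and of the $(\beta-k)$-Hölder constants of those of order $k$.

Fix $w>0$, $0<a<A$ and $M>a$. For $\beta,\rho>0$, let $\mathcal H(\beta,\rho)$ be the class of families $F=(F_t)$ that satisfy the following two conditions.

**C1.** For all $t$ and $w\le v\le v'$, we have $a(v'-v)\le g_t(v')-g_t(v)\le A(v'-v)$.

**C2.** For $v\ge w$, we have $g_t(v)=\gamma_tv+b_t+R_t(v)$, where
$$\|\gamma\|_\beta+\|b\|_\beta\le M,\qquad \|R_\cdot(v)\|_\beta\le Me^{-\rho v}.$$

Condition C1 bounds the hazard rate of $\log X$ in the tail. With $\|R_\cdot(v)\|$ in place of $\|R_\cdot(v)\|_\beta$, condition C2 would be the quantile form of the expansion of Hall (1982), with Hölder coefficients.

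Our targets are the tail index and the quantiles beyond the range of the sample:
$$\xi_0(t)=\gamma_t,\qquad \xi_p(t)=\frac{\log F_t^{-1}(1-p)}{\log(1/p)},\quad 0<p\le1/n .$$

Fix a polynomial degree $r\ge0$. Put $N=n/(\log n)^4$ and $\bar L=\lfloor\log N\rfloor$. For $0\le l\le\bar L+1$, define
$$v_l=w+1+l,\quad q_l(t)=g_t(v_l),\quad m_l(t)=\mathbb E\,g_t(v_l+U),\quad \ell_l(y,q)=q+e^{v_l}(y-q)_+ .$$
Thus $q_l$ is the $l$-th threshold on the logarithmic scale and $m_l$ is the mean of $Y$ above it. The difference $m_{l+1}-m_l$ is an average of the best fitted Pareto parameter $\mathbb E[\log(X/\tau)\mid X>\tau]$ over thresholds $\tau$ between $e^{q_l}$ and $e^{q_{l+1}}$.

*Preliminary thresholds.* Consider the integers $k\ge1$ for which $\sigma_k=2^{kd}n^{-1/2}(\log n)^3\le1$, and put $u_k=\lceil kd\log2\rceil$. For $l\le u_k$, let $\tilde q_{k,l}$ minimize $\sum_{i\in I_1}\ell_l(Y_i,f(t_i))$ over the functions $f$ that are polynomials of degree at most $r$ on each cube of $\mathcal D_k$. It is set to zero if no minimizer exists. For $l>u_k$, put
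$$\tilde q_{k,l}=\tilde q_{k,u_k}+(l-u_k)(\tilde q_{k,u_k}-\tilde q_{k,u_k-1}).$$
Let $\hat k$ be the smallest $k$ such that $\max_l\|\tilde q_{k,l}-\tilde q_{k',l}\|\le2\sigma_{k'}$ for all $k'>k$ in this range. Set $\tilde q_l=\tilde q_{\hat k,l}$.

*The estimator.* For $i\in I_2$ let $Z_{i,l}=\ell_l(Y_i,\tilde q_l(t_i))$. For $0\le l\le\bar L$ define
$$T_l(x,x')=\Big(x'-x,\ \frac{x-(v_l+1)(x'-x)}{\log n}\Big),\qquad \Phi_{i,l}=T_l(Z_{i,l},Z_{i,l+1}),$$
and put $\Phi_{i,-1}=0$. The population version of $\Phi_{i,l}$ is $\phi_l=T_l(m_l,m_{l+1})$. It equals $\phi=(\gamma,b/\log n)$ when $R=0$. Put $\phi_{-1}=0$ and $\delta_l=\phi_l-\phi_{l-1}$.

Let $P_j$ denote the least squares fit, at the points $(t_i)_{i\in I_2}$, by a polynomial of degree at most $r$ on each cube of $\mathcal D_j$. Put $P_{-1}=0$. A *staircase* is a sequence of integers $J=(j_0\ge\dots\ge j_{\bar L}\ge-1)$ such that $2^{j_ld}e^l\le N$ whenever $j_l\ge0$. It assigns the bandwidth $2^{-j_l}$ to the $l$-th threshold. We define

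$$\hat\phi_J=\Big(\hat\gamma,\frac{\hat b}{\log n}\Big)=\sum_{l=0}^{\bar L}P_{j_l}(\Phi_{\cdot,l}-\Phi_{\cdot,l-1}),\qquad \hat\xi_0=\hat\gamma,\qquad \hat\xi_p=\hat\gamma+\frac{\hat b}{\log(1/p)}.\tag{2.1}$$

If $j_l=j$ for $l\le L$ and $j_l=-1$ afterwards, the sum reduces to $P_j\Phi_{\cdot,L}$, an estimator of the usual type with a single bandwidth.

## 3. ASYMPTOTIC PROPERTIES

**3.1. Main results.** Define
$$\psi_n(\beta,\rho)=\begin{cases}n^{-\rho/(2\rho+1)}&\text{if }\beta>d\rho,\\ n^{-\rho/(2\rho+1)}\log n&\text{if }\beta=d\rho,\\ (\log n/n)^{\beta/(2\beta+d)}&\text{if }\beta<d\rho.\end{cases}$$

**Theorem 3.1.** *Let $\beta,\rho>0$ and $r\ge\beta-1$.*

*(i) There is a nonrandom staircase, depending on $n,\beta,\rho$, for which the estimator (2.1) satisfies*
$$\lim_{z\to\infty}\limsup_{n\to\infty}\sup_{F\in\mathcal H(\beta,\rho)}\mathbb P\Big(\sup_{0\le p\le1/n}\|\hat\xi_p-\xi_p\|>z\psi_n\Big)=0 .$$

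*(ii) There is $c>0$ such that, for every sequence $p_n\in[0,1/n]$,*
$$\liminf_{n\to\infty}\inf_{\hat\xi}\sup_{F\in\mathcal H(\beta,\rho)}\mathbb P\big(\|\hat\xi-\xi_{p_n}\|\ge c\psi_n\big)\ge\tfrac13 ,$$
*where the infimum is over all estimators.*

*Proof.* See Sections 6.3 and 6.4. □

For $d=1$, $\beta=2$ and $\rho=1$, the exponent improves from $2/7$ in (1.1) to the i.i.d. value $1/3$, and the uniform norm costs no logarithm.

The upper bound carries over to tail probabilities. If $1-F_t(x)=p\le1/n$, then $(\log x-\hat b_t)/\hat\gamma_t$ estimates $\log(1/p)$ with relative error $|\hat\xi_p(t)-\xi_p(t)|/|\hat\gamma_t|$.

The same rate describes the smallest change that a monitoring system can detect.

**Corollary 3.2.** *Within $\mathcal H(\beta,\rho)$, consider testing that $\gamma$ is constant against $\max\gamma-\min\gamma\ge z\psi_n$. For large $z$, some test makes the sum of the two maximal error probabilities as small as desired, as $n\to\infty$. For small $z$, this sum is at least $5/6$ for every test and all large $n$.*

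*Proof.* See Section 6.4. □

The improvement cannot be obtained by tuning the estimator of Durrieu et al. For weights $W_i\ge0$ and thresholds $\tau_i\ge1$, let
$$\hat\theta=\frac{\sum_iW_i1_{\{X_i>\tau_i\}}\log(X_i/\tau_i)}{\sum_iW_i1_{\{X_i>\tau_i\}}},\qquad 0/0=0 .$$

**Proposition 3.3.** *For each $t_0\in[0,1]^d$ there are $F\in\mathcal H(\beta,\rho)$ and $c>0$ such that, for all large $n$ and all nonrandom $W_i\ge0$ and $\tau_i\ge1$,*
$$\mathbb P\big(|\hat\theta-\gamma_{t_0}|\ge c\,n^{-1/(2+d/\beta+1/\rho)}\big)\ge c .$$

*Proof.* See Section 6.5. □

**3.2. General time varying Hall models.** The remainder may decay at different speeds in different norms. Let $\mathcal S\subset[0,\infty)^2$ be finite and let $0<\beta_0\le\max\{\beta:(\beta,\rho)\in\mathcal S\}$. Define the class $\mathcal G(\beta_0,\mathcal S)$ by C1 and by the following version of C2:
$$\|\gamma\|_{\beta_0}+\|b\|_{\beta_0}\le M,\qquad \|R_\cdot(v)\|_\beta\le Me^{-\rho v}\quad\text{for all }(\beta,\rho)\in\mathcal S,\ v\ge w .$$
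Writing $\operatorname{conv}$ for the convex hull, put
$$s=\min\Big\{\frac{\beta_0}d,\ \max_{(\beta,\rho)\in\operatorname{conv}\mathcal S}\min\Big(\frac\beta d,\rho\Big)\Big\}.$$

**Theorem 3.4.** *Assume that $s>0$ and $r\ge\beta_0-1$. The adaptive estimator of Section 4, which uses neither $\beta_0$ nor $\mathcal S$, satisfies*
$$\sup_{0\le p\le1/n}\|\hat\xi_p-\xi_p\|\le Cn^{-s/(2s+1)}\log n$$
*for some constant $C$, with probability tending to one uniformly on $\mathcal G(\beta_0,\mathcal S)$. The lower bound of Theorem 3.1(ii) holds on this class with $n^{-s/(2s+1)}/\log n$ in place of $\psi_n$.*

*Proof.* See Section 6.6. □

For $\mathcal S=\{(\beta,0),(0,\rho)\}$ and $\beta_0=\beta$, we get $1/s=d/\beta+1/\rho$. So (1.1) is the right exponent when the remainder is known to be smooth and, separately, to be small.

**3.3. Mixture of two Pareto distributions and other examples.**

**Proposition 3.5.** *Let the functions of $t$ below have finite $\beta$-Hölder norm, with $\gamma$, $\lambda$ and $\rho_1,\dots,\rho_m$ positive. For suitable $w,a,A,M$, the family $F$ belongs to $\mathcal H(\beta,\rho)$ in each of the following cases.*

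*(i) $F_t$ is the law of $\lambda_tZ^{\gamma_t}$, where $Z>0$ has a log-quantile function that satisfies C1 and equals $v+\mathrm{const}+O(e^{-\rho v})$.*

*(ii) For all $u\le u_0$, with $u_0>0$ fixed,*
$$F_t^{-1}(1-u)=u^{-\gamma_t}G(\vartheta_t,u^{\rho_{1,t}},\dots,u^{\rho_{m,t}}),$$
*where $G$ is $C^\infty$ and positive near the set $\{(\vartheta_t,0,\dots,0):t\in[0,1]^d\}$, and $\rho<\min_{k,t}\rho_{k,t}$.*

*(iii) $1-F_t(x)=\pi x^{-1/\gamma_t}+(1-\pi)x^{-(1+\rho_{1,t})/\gamma_t}$ for $x\ge1$, with $0<\pi<1$ and $\rho<\min_t\rho_{1,t}$.*

*Proof.* See Section 6.7. □

In (i) the law of $Z$ is unknown and has no further structure. Case (ii) covers the Burr laws and the generalized Pareto and extreme value laws with positive shape.

Case (iii) with $d=1$ and $\beta\le1$ is the model of Section 3.3 of Durrieu et al. If $\beta<\min_t\rho_{1,t}$, we obtain the rate $(\log n/n)^{\beta/(2\beta+1)}$ uniformly in $t$. Their bound reaches this rate only in the limit $\rho_{1,t}\to\infty$.

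## 4. AUTOMATIC SELECTION OF THE BANDWIDTHS

**4.1. Selection procedure.** For a staircase $J$, let $\nu_l=2^{j_ld}e^l/n$ if $j_l\ge0$, and $\nu_l=0$ otherwise. Define
$$V(J)=\kappa\min\Big\{\sum_l\sqrt{\nu_l(j_l+\log\log n)},\ \Big(\log n\sum_l\nu_l\Big)^{1/2}\Big\}.$$
Here $\kappa$ is any constant larger than a number $\kappa_0$ that depends only on $A,w,d,r,c_D$. Let $J\wedge J'$ denote the coordinatewise minimum.

**Step 1.** For each staircase $J$, compute $\hat B(J)=\max_{J'}\big(\|\hat\phi_{J'}-\hat\phi_{J\wedge J'}\|-2V(J')\big)_+$.

**Step 2.** Choose $\hat J$ to minimize $\hat B(J)+2V(J)$, and use (2.1) with $J=\hat J$.

If $\bar j$ is the largest $j$ with $2^{jd}\le N$, there are at most $2^{\bar L+\bar j+2}\le4n^2$ staircases. The search is therefore of polynomial size.

**4.2. Oracle inequality.** The bias of a staircase is measured by
$$B(J)=\|\phi-\phi_{\bar L}\|+\sum_{l=0}^{\bar L}\max_{j_l\le j\le\bar j}\|\delta_l-P_j\delta_l\| .$$

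**Theorem 4.1.** *Let $0<\beta\le r+1$, $\rho>0$ and $s=\min(\beta/d,\rho)$. There is $C$ such that, for large $n$ and all $F\in\mathcal H(\beta,\rho)$, with probability at least $1-C/\log n$,*
$$\|\hat\phi_{\hat J}-\phi\|\le5\min_J\{B(J)+V(J)\}+Cn^{-s/(s+1)}(\log n)^7 .$$

*Proof.* See Section 6.2. □

**4.3. Rates of convergence of the adaptive estimator.** Put $\psi_n^*=(\log\log n/n)^{\rho/(2\rho+1)}$ if $\beta>d\rho$, and $\psi^*_n=\psi_n$ otherwise.

**Theorem 4.2.** *For all $0<\beta\le r+1$ and $\rho>0$ there is $C$ such that the adaptive estimator satisfies*
$$\sup_{F\in\mathcal H(\beta,\rho)}\mathbb P\Big(\sup_{0\le p\le1/n}\|\hat\xi_p-\xi_p\|>C\psi^*_n\Big)\to0 .$$
*For fixed $\beta$, the constant and the convergence are uniform over $\rho$ in compact subsets of $(0,\beta/d)$.*

*Proof.* See Section 6.3. □

**Theorem 4.3.** *Let $0<\rho_-<\rho_+<\beta/d$. There is $c>0$ such that, for every sequence $p_n\in[0,1/n]$,*
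$$\liminf_{n\to\infty}\inf_{\hat\xi}\sup_{\rho_-\le\rho\le\rho_+}\sup_{F\in\mathcal H(\beta,\rho)}\mathbb P\big(\|\hat\xi-\xi_{p_n}\|\ge c\,\psi_n^*(\beta,\rho)\big)\ge\tfrac12 .$$

*Proof.* See Section 6.8. □

## 5. CONCLUDING REMARKS

*The model:* condition C2 requires the scale and the remainder to be regular in $t$, which the general Hall model of Durrieu et al. does not. Our rates do not contradict theirs in that model. Theorem 3.4 shows that some strengthening is needed to improve the exponent in (1.1).

*Theoretical results:* on $\mathcal H(\beta,\rho)$ the minimax and adaptive rates are exact up to constants. On the more general classes of Section 3.2, a factor $(\log n)^2$ separates the two bounds.

*Practice:* the results are asymptotic and concern independent observations. The constant $\kappa_0$ has not been optimized, and no numerical study is reported here.

## 6. SUPPLEMENTARY MATERIALS

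Below, $c$ and $C$ are positive constants that may depend on the fixed parameters but not on $n$ or $F$, and $n$ is large. Unless stated otherwise, $F\in\mathcal H(\beta,\rho)$, $\beta\le r+1$ and $s=\min(\beta/d,\rho)$.

**6.1. Auxiliary results.**

**Lemma 6.1.** *If $|q-q_l(t)|\le a$, then $(g_t(U)-q)_+\le A(U-w-l)_+$ and*
$$c\,(q-q_l(t))^2\le\mathbb E\,\ell_l(g_t(U),q)-m_l(t)\le C(q-q_l(t))^2 .$$

*Proof.* By C1, $q=g_t(v)$ for some $v\in[v_l-1,v_l+1]$, and $|v-v_l|\asymp|q-q_l(t)|$. Since $q\ge g_t(w+l)$, the first claim follows. The expected loss equals $m_l(t)$ at $q=q_l(t)$. Its derivative in $q$ is $1-e^{v_l-v}$, which has the sign and the order of $q-q_l(t)$. Integrating gives the second claim. □

**Lemma 6.2.** *Let $0\le j\le\bar j$ and $Q\in\mathcal D_j$. For every polynomial $f$ of degree at most $r$ and for $k=1,2$,*
$$\sum_{i\in I_k,\,t_i\in Q}f(t_i)^2\ge c\,n|Q|\sup_Qf^2 .\tag{6.1}$$
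*Moreover, $(P_jz)(t)=\sum_iK_j(t,t_i)z_i$ with*
$$|K_j(t,t_i)|\le C2^{jd}/n,\qquad\sum_iK_j(t,t_i)^2\le C2^{jd}/n,\qquad\sum_i|K_j(t,t_i)|\le C,$$
*and $\|h-P_jh\|\le C2^{-j\beta}\|h\|_\beta$ for every function $h$.*

*Proof.* By equivalence of norms on polynomials, $|f|\ge\frac12\sup_Q|f|$ on some dyadic subcube of $Q$ whose relative volume depends only on $r$ and $d$. Condition D applies to this subcube and gives (6.1).

On $Q$, $K_j$ is the reproducing kernel of the polynomials for the empirical inner product. Hence
$$\sum_iK_j(t,t_i)^2=K_j(t,t)=\sup_f\frac{f(t)^2}{\sum_if(t_i)^2}\le \frac C{n|Q|}.$$
The Cauchy–Schwarz inequality and D give the other two kernel bounds. For the last claim, subtract from $h$ a Taylor polynomial on $Q$, which $P_j$ reproduces. □

**Lemma 6.3.** *With probability at least $1-1/n$,*
$$\max_l\|\tilde q_l-q_l\|\le\epsilon_n:=Cn^{-s/(2s+2)}(\log n)^3 .$$

*Proof.* Let $k^*$ be the smallest $k\ge1$ with $2^{-kds}\le2^{kd}n^{-1/2}$. Then $\sigma_{k^*}\le2^dn^{-s/(2s+2)}(\log n)^3\le1$. Fix $k\ge k^*$ with $\sigma_k\le1$, a level $l\le u_k$ and a cube $Q\in\mathcal D_k$.

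Since $\|q_l\|_\beta\le C\log n$, some polynomial $f^*$ of degree at most $r$ satisfies
$$\Delta:=\sup_Q|f^*-q_l|\le C2^{kd}n^{-1/2}\log n .$$
Put $\eta=C_12^{kd}n^{-1/2}\log n$, where $C_1$ is a large constant, so that $\Delta\le\eta\le a/2$. Let $G(f)$ be the average, over $i\in I_1$ with $t_i\in Q$, of
$$\ell_l(Y_i,(f^*+f)(t_i))-\ell_l(Y_i,f^*(t_i)).$$
On the sphere of polynomials with $\sup_Q|f|=\eta$, Lemma 6.1 and (6.1) give $\mathbb EG(f)\ge2c\eta^2-C\Delta^2\ge c\eta^2$.

Apart from a nonrandom term, each summand is bounded by $e^{v_l}\eta1_{\{U_i>v_l-1\}}$. Its variance is thus at most $Ce^l\eta^2$. By Bernstein's inequality, $G(f)\ge c\eta^2/2$ except with probability at most
$$\exp(-c'n|Q|e^{-l}\eta^2)\le\exp(-c''(\log n)^2).$$

The function $G$ is $Cn$-Lipschitz, $\eta^2\ge1/n$, and the sphere has an $n^{-3}$-net with at most $n^C$ points. A union bound shows that, with probability at least $1-1/n$, $G>0$ on the whole sphere for all $k,l,Q$ at once. Since $G$ is convex and $G(0)=0$, its minimizers exist and lie inside the sphere. Thus $\|\tilde q_{k,l}-q_l\|\le2\eta$ for $l\le u_k$.

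For $l>u_k$, the extrapolation reproduces $\gamma v_l+b$ exactly, so the error is at most $C(\eta+e^{-\rho u_k})\log n$. Since $e^{-\rho u_k}\le2^{-kds}\le\eta$, we obtain $\max_l\|\tilde q_{k,l}-q_l\|\le\sigma_k$ for all $k\ge k^*$. Therefore $\hat k\le k^*$, and the error of $\tilde q_l$ is at most $3\sigma_{k^*}$. □

Up to the end of Section 6.3, we condition on $(X_i)_{i\in I_1}$ and work on the event of Lemma 6.3. Let $\zeta_l$ be the vector of the centered variables $\Phi_{i,l}-\Phi_{i,l-1}$, $i\in I_2$. Put $\phi_J=\sum_lP_{j_l}\delta_l$. The maps $T_l$ have bounded coefficients, so Lemmas 6.1–6.3 give, for every staircase,

$$\Big\|\hat\phi_J-\phi_J-\sum_lP_{j_l}\zeta_l\Big\|\le\varrho_n:=C\epsilon_n^2\log n .\tag{6.2}$$

Note that $\varrho_n\le Cn^{-s/(s+1)}(\log n)^7=o(n^{-s/(2s+1)})$.

**Lemma 6.4.** *Let $S\subset\{0,\dots,\bar L\}$ be nonempty. For $l\in S$, let $j_l\ge0$ satisfy $2^{j_ld}e^l\le N$. Put $\nu=\sum_{l\in S}2^{j_ld}e^l/n$ and $j^*=\max_Sj_l$. For $1\le x\le5\log n$,*
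$$\mathbb P\Big(\Big\|\sum_{l\in S}P_{j_l}\zeta_l\Big\|>C\sqrt{\nu x}\Big)\le C2^{j^*d}e^{-x},$$
*where $C$ depends only on $A,w,d,r,c_D$.*

*Proof.* Fix $t$ and one of the two coordinates. The sum equals $\sum_i(\Gamma_i-\mathbb E\Gamma_i)$, where the variables
$$\Gamma_i=\sum_la_{i,l}(Z_{i,l}-\tilde q_l(t_i)),\qquad |a_{i,l}|\le C\sum_{l'\in S,\,|l'-l|\le1}|K_{j_{l'}}(t,t_i)|,$$
are independent. By Lemma 6.2,
$$\sum_{i,l}a_{i,l}^2e^l\le C\nu,\qquad\max_i\sum_l|a_{i,l}|e^l\le C\nu .$$

Put $H_l(U)=e^l(U-l)_+$. Lemma 6.1 gives $|\Gamma_i|\le C\sum_l|a_{i,l}|H_l(U_i)\le C\nu U_i$. For $l\le l'\le\bar L+1$ and $m\ge2$, the memoryless property gives
$$\mathbb E[H_lH_{l'}U^{m-2}]=e^l\,\mathbb E[(U+l'-l)\,U\,(U+l')^{m-2}]\le e^l(1+l'-l)(1+l')^{m-2}\,e\,m!,$$
where we used $\mathbb E(1+U)^m\le e\,m!$.

Now $e^l=e^{l/2}e^{l'/2}e^{-(l'-l)/2}$, and the sequence $(1+k)e^{-k/2}$ is summable. Hence
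$$\sum_{l\le l'}|a_{i,l}a_{i,l'}|\,e^l(1+l'-l)\le C\sum_la_{i,l}^2e^l .$$
It follows that $\sum_i\mathbb E|\Gamma_i|^m\le\frac{m!}2\,C\nu\,(C\nu\log n)^{m-2}$ for all $m\ge2$.

Bernstein's inequality in moment form (Boucheron et al. (2013), Theorem 2.10) then bounds the sum by $C(\sqrt{\nu x}+\nu x\log n)$, except with probability $2e^{-x}$. Since $\nu\le(\log n)^{-3}$, the second term is at most a constant times the first.

Finally, the sum is a polynomial in $t$ on each cube of $\mathcal D_{j^*}$. Its uniform norm is therefore at most $C$ times its maximum over a fixed grid of $(r+1)^d2^{j^*d}$ points. A union bound ends the proof. □

For the lower bounds, fix $\gamma_0\in(a,\min(A,M))$. Let $\mathbb P_0$ be the law of the sample when $g_t(v)=\gamma_0v$. The alternatives are

$$g_t(v)=\gamma_0v+\sum_lf_l(t)(v-l)_+,\qquad v\ge0,\tag{6.3}$$

with finitely many functions $f_l\ge0$ indexed by integers $l\ge0$. For these families,
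$$\gamma=\gamma_0+\sum_lf_l,\qquad b=-\sum_llf_l,\qquad R_\cdot(v)=\sum_l(l-v)_+f_l .$$
Summing geometric series shows that (6.3) belongs to $\mathcal H(\beta,\rho)$ provided that

$$\|f_l\|_\beta\le c_1e^{-\rho l}\quad\text{for all }l,\tag{6.4}$$

where $c_1$ is a small constant.

**Lemma 6.5.** *Fix $t$. Suppose that $f_l(t)\le\epsilon$ for all $l$, that $f_l(t)=0$ for $l<l_*$, and that $\sum_lf_l(t)\le\gamma_0/4$. Then the $\chi^2$ divergence of $F_t$ from the Pareto law with index $\gamma_0$ is at most $C\epsilon^2e^{-l_*}$.*

*Proof.* At $y=g_t(v)$, the log-likelihood ratio is
$$\Lambda(v)=\frac{g_t(v)-\gamma_0v}{\gamma_0}-\log\frac{g_t'(v)}{\gamma_0}.$$
It vanishes for $v<l_*$. For $v=l_*+x$ with $x\ge0$, at most $1+x$ terms of (6.3) are nonzero. Hence $|\Lambda|\le\epsilon(1+x)^2/\gamma_0$, and also $|\Lambda|\le(1+x)/4$. The divergence equals $\mathbb E[(e^{\Lambda(U)/2}-e^{-\Lambda(U)/2})^2]$, which is at most
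$$\mathbb E[\Lambda(U)^2e^{|\Lambda(U)|}]\le C\epsilon^2e^{-l_*}\int_0^\infty(1+x)^4e^{-3x/4}dx.\qquad\square$$

**6.2. Proof of Theorem 4.1.** We apply Lemma 6.4 in two ways. First we apply it to each single pair $(j,l)$, with $x=2dj+2\log\log n$. The failure probabilities add up to at most $C/\log n$. Then we apply it to each of the at most $4n^2$ staircases, with $x=5\log n$. These failure probabilities add up to at most $C/n^2$. If $\kappa\ge\kappa_0$, it follows from (6.2) that, with probability at least $1-C/\log n$,

$$\|\hat\phi_J-\phi_J\|\le V(J)+\varrho_n\quad\text{for all }J.\tag{6.5}$$

By the definition of $B$, we have $\|\phi_J-\phi\|\le B(J)$ and
$$\|\phi_{J'}-\phi_{J\wedge J'}\|=\Big\|\sum_{l:\,j_l'>j_l}(P_{j_l'}-P_{j_l})\delta_l\Big\|\le2B(J).$$
Since $V(J\wedge J')\le V(J')$, (6.5) implies that $\hat B(J)\le2B(J)+2\varrho_n$. Comparing $\hat\phi_{\hat J}$ and $\hat\phi_J$ with $\hat\phi_{J\wedge\hat J}$ gives
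$$\|\hat\phi_{\hat J}-\hat\phi_J\|\le\hat B(J)+2V(\hat J)+\hat B(\hat J)+2V(J)\le2\hat B(J)+4V(J).$$
Therefore $\|\hat\phi_{\hat J}-\phi\|\le5(B(J)+V(J)+\varrho_n)$ for every $J$. □

**6.3. Proofs of Theorem 4.2 and Theorem 3.1(i).** For $0\le p\le1/n$, C2 gives
$$\|\hat\xi_p-\xi_p\|\le2\|\hat\phi_J-\phi\|+Mn^{-\rho}.$$
So it suffices to bound $\|\hat\phi_J-\phi\|$.

We have $m_l=\gamma(v_l+1)+b+\mathbb ER_\cdot(v_l+U)$. Hence $\|\phi_l-\phi\|_\beta\le Ce^{-\rho l}$ and $\|\delta_l\|_\beta\le Ce^{-\rho l}$. Put $\alpha=\beta/d$ and $\lambda=\sqrt{\rho/\alpha}$. For an integer $L$, take
$$j_l=\Big\lfloor\frac{\lambda(L-l)}{d\log2}\Big\rfloor\quad\text{for }l\le L,\qquad j_l=-1\quad\text{for }l>L .$$
For each choice of $L$ below, $\max(e^L,e^{\lambda L})\le Cn^{1/(2s+1)}\le N$, so this is a staircase. By Lemma 6.2,
$$B(J)\le C\sum_{l=0}^Le^{-\alpha\lambda(L-l)-\rho l},\qquad\nu_l\le\frac{e^{\lambda(L-l)+l}}n .$$

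*Case $\alpha>\rho$.* Here $\rho/\alpha<\lambda<1$, so the bias terms and the bounds on $\nu_l$ decrease geometrically as $l$ moves down from $L$. Using the first expression in $V$, we get
$$B(J)\le Ce^{-\rho L},\qquad V(J)\le C(e^L\log\log n/n)^{1/2}.$$
Take $e^L\asymp(n/\log\log n)^{1/(2\rho+1)}$. All constants in this argument and in the lemmas are uniform for $\rho$ in a compact subset of $(0,\alpha)$.

*Case $\alpha<\rho$.* Here $1<\lambda<\rho/\alpha$, so the terms decrease geometrically as $l$ moves up from $0$. We get
$$B(J)\le Ce^{-\alpha\lambda L},\qquad V(J)\le C(e^{\lambda L}\log n/n)^{1/2}.$$
Take $e^{\lambda L}\asymp(n/\log n)^{1/(2\alpha+1)}$.

*Case $\alpha=\rho$.* Here $\lambda=1$. Using the second expression in $V$, we get
$$B(J)\le Ce^{-\rho L}\log n,\qquad V(J)\le C(e^L/n)^{1/2}\log n .$$
Take $e^L\asymp n^{1/(2\rho+1)}$.

In each case $B(J)+V(J)\le C\psi_n^*$, so Theorem 4.2 follows from Theorem 4.1. By (6.5), the same staircases prove Theorem 3.1(i) when $\alpha\le\rho$.

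For $\alpha>\rho$, take instead $e^L\asymp n^{1/(2\rho+1)}$. Fix $z\ge1$ and apply Lemma 6.4 to each $l\le L$ with $x_l=z+2dj_l+L-l$. Except with probability $Ce^{-z}$,
$$\sum_{l\le L}\|P_{j_l}\zeta_l\|\le C\sum_{l\le L}\sqrt{\nu_lx_l}\le C\sqrt{ze^L/n}.$$
Together with (6.2) and $B(J)\le Ce^{-\rho L}$, this proves Theorem 3.1(i). □

**6.4. Proofs of Theorem 3.1(ii) and Corollary 3.2.** We draw an alternative (6.3) at random and denote by $\bar{\mathbb P}$ the resulting mixture. Let $\chi_i^2$ and $\chi_i'^2$ be the divergences of Lemma 6.5 at $t_i$ for two independent draws. Independence of the observations and the Cauchy–Schwarz inequality give

$$1+\chi^2(\bar{\mathbb P},\mathbb P_0)\le\mathbb E\exp\Big(\sum_i\chi_i\chi_i'\Big).\tag{6.6}$$

Let $\omega$ be a $C^\infty$ function with values in $[0,1]$, supported in $(0,1)^d$ and equal to $1$ on $[1/4,3/4]^d$. Its rescaled copy $\omega_Q$ on a cube $Q$ satisfies $\|\omega_Q\|_\beta\le C|Q|^{-\beta/d}$. Below, $c_0$ is a small constant, and the $f_l$ that are not specified are zero.

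*Case $\beta>d\rho$.* Take the single alternative $f_l=\epsilon\omega$, with $l=\lfloor\log n/(2\rho+1)\rfloor$ and $\epsilon=c_0e^{-\rho l}$. Then (6.4) holds and $\sum_i\chi_i^2\le Cn\epsilon^2e^{-l}\le Cc_0^2$.

*Case $\beta<d\rho$.* Choose $j$ such that $D=2^{jd}\asymp(n/\log n)^{d/(2\beta+d)}$. Take $f_0=c_0D^{-\beta/d}\omega_Q$, with $Q$ uniform in $\mathcal D_j$. Then (6.4) holds. The sum in (6.6) vanishes unless the two cubes coincide, and then it is at most $Cc_0^2\log n$. So $\chi^2(\bar{\mathbb P},\mathbb P_0)\le D^{-1}n^{Cc_0^2}\to0$.

*Case $\beta=d\rho$.* Let $K$ be the largest integer with $4^{Kd}\le n^{1/(2\rho+1)}$. Start from $Q_0=[0,1]^d$. Given $Q_k$, choose $Q_{k+1}$ uniformly among the $2^d$ cubes of $\mathcal D_{2k+2}$ that form the concentric cube of half the side. For $0\le k\le K$, put
$$l_k=\lfloor(K-k)d\log4\rfloor,\qquad f_{l_k}=\epsilon\,\omega_{Q_k},\qquad\epsilon=c_04^{-Kd\rho}.$$
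The $l_k$ are distinct, and $\|f_{l_k}\|_\beta\le Cc_04^{-(K-k)d\rho}$, so (6.4) holds. At the center of $Q_K$,
$$\gamma-\gamma_0=(K+1)\epsilon\asymp c_0\psi_n .$$

Applying Lemma 6.5 with the last $k$ such that $t_i\in Q_k$ gives
$$\chi_i\le C\epsilon\sum_k2^{-(K-k)d}1_{Q_k}(t_i).$$
Let $k^\circ$ be the last index at which two independent draws agree. The set $Q_k\cap Q'_{k'}$ is empty if $\min(k,k')>k^\circ$. Otherwise, by D, it contains at most $Cn4^{-d\max(k,k')}$ design points. Hence
$$\sum_i\chi_i\chi_i'\le Cn\epsilon^24^{-Kd}\sum_{\min(k,k')\le k^\circ}2^{-d|k-k'|}\le Cc_0^2(k^\circ+1).$$
Since $\mathbb P(k^\circ\ge k)\le2^{-kd}$, the right side of (6.6) tends to $1$ as $c_0\to0$, uniformly in $n$.

In all three cases we can therefore fix $c_0$ so that $\chi^2(\bar{\mathbb P},\mathbb P_0)\le1/9$. The total variation distance is then at most $1/6$, and the two error probabilities of any test of $\mathbb P_0$ against $\bar{\mathbb P}$ add up to at least $5/6$.

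Each alternative has a point $t^*$ with $\gamma_{t^*}-\gamma_0\ge c\psi_n$, and $\gamma=\gamma_0$ at the origin. This proves the negative part of Corollary 3.2. For the positive part, reject when $\max\hat\gamma-\min\hat\gamma>z\psi_n/2$ and apply Theorem 3.1(i).

Finally, all the levels used satisfy $l\le\log n/(2s+1)$. For $p\le1/n$, this gives

$$\xi_p(t^*)-\gamma_0=\sum_lf_l(t^*)\Big(1-\frac l{\log(1/p)}\Big)\ge\frac{2s}{2s+1}(\gamma_{t^*}-\gamma_0).\tag{6.7}$$

So $\|\xi_{p_n}-\gamma_0\|\ge2c'\psi_n$ for every alternative, with some $c'>0$. Considering the test that rejects when $\|\hat\xi-\gamma_0\|\ge c'\psi_n$ proves Theorem 3.1(ii). □

**6.5. Proof of Proposition 3.3.** Take
$$g_t(v)=\gamma_tv+c_0(1-e^{-\rho v}),\qquad\gamma_t=\gamma_0+c_0|t-t_0|^\beta .$$
This family belongs to $\mathcal H(\beta,\rho)$ for small $c_0$. Define $y_i\ge0$ by $\log\tau_i=g_{t_i}(y_i)$. Given $X_i>\tau_i$, the variable $\log(X_i/\tau_i)$ has mean
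$$\gamma_0+c_0|t_i-t_0|^\beta+\frac{c_0\rho}{1+\rho}e^{-\rho y_i},$$
variance at least $\gamma_0^2$, and a bounded fourth moment.

Let $\eta$ be the quantity (1.1). Let $S$ be the set of indices $i$ with $X_i>\tau_i$, $|t_i-t_0|^\beta\le\eta$ and $e^{-\rho y_i}\le\eta$. By D,
$$\mathbb E|S|\le Cn\eta^{d/\beta+1/\rho}=C\eta^{-2},$$
so $|S|\le2C\eta^{-2}$ with probability at least $1/2$.

Condition on the exceedance indicators, on this event. If the denominator of $\hat\theta$ vanishes, the error is $\gamma_0$. Otherwise $\hat\theta$ is a convex combination of independent log-excesses. If $S$ carries at most half of the weight, the bias is at least $c\eta$. If it carries more, the variance is at least $\gamma_0^2/(4|S|)\ge c\eta^2$.

In both cases the conditional second moment of $\hat\theta-\gamma_0$ is at least $c\eta^2$. Its conditional fourth moment is at most $C$ times the square of the second. The Paley–Zygmund inequality gives the result. □

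**6.6. Proof of Theorem 3.4.** Hölder norms on the cube satisfy
$$\|f\|_{\mu\beta+(1-\mu)\beta'}\le C\|f\|_\beta^\mu\|f\|_{\beta'}^{1-\mu},\qquad 0\le\mu\le1$$
(Hörmander (1976), Theorem A.5). So the bound on $R$ extends to $\operatorname{conv}\mathcal S$ with a larger $M$. Consequently $\mathcal G(\beta_0,\mathcal S)\subset\mathcal H(ds,s)$ with a larger $M$, and Theorem 4.2 gives the upper bound.

For the lower bound, put $m=n^{1/(2s+1)}$ and $\epsilon=c_0m^{-s}/\log n$. If $s=\beta_0/d$, let $\mu=1$. Otherwise, the minimax theorem provides $\mu\in[0,1]$ such that
$$\mu\beta/d+(1-\mu)\rho\le s\quad\text{for all }(\beta,\rho)\in\mathcal S .$$
In both cases $\mu\beta_0/d\le s$, by the assumption on $\beta_0$. Take the single alternative $f_l=\epsilon\omega_Q$, where $Q$ is a dyadic cube with $|Q|\asymp m^{-\mu}$ and $l=\lfloor(1-\mu)\log m\rfloor$. Then
$$\|\gamma-\gamma_0\|_{\beta_0}+\|b\|_{\beta_0}\le C(1+l)\epsilon m^{s}\le Cc_0 .$$
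In the first case $R=0$. In the second, for $(\beta,\rho)\in\mathcal S$,
$$e^{\rho v}\|R_\cdot(v)\|_\beta\le Cl\epsilon\,m^{\mu\beta/d+(1-\mu)\rho}\le Cc_0 .$$
So the alternative belongs to the class. Since $\sum_i\chi_i^2\le Cn\epsilon^2/m\to0$, we conclude by (6.6) and (6.7) as before. □

**6.7. Proof of Proposition 3.5.** In case (i), the remainder is $\gamma_t$ times the remainder for $Z$, and the claim is immediate.

In case (ii), put $z_k=e^{-\rho_{k,t}v}$. Taylor's formula gives $b_t=\log G(\vartheta_t,0)$ and $R_t(v)=\sum_kz_kG_k(\vartheta_t,z)$, with smooth functions $G_k$. We have
$$\|e^{-\rho_{k,\cdot}v}\|_\beta\le C(1+v)^{\lceil\beta\rceil}e^{-v\min_t\rho_{k,t}} .$$
Hölder classes are stable under products and under composition with smooth functions, so C2 holds for large $w$. Condition C1 holds because $g_t'(v)\to\gamma_t$ uniformly in $t$.

In case (iii), write the quantile of order $1-u$ as $(\pi y/u)^{\gamma_t}$. Then
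$$y^{-1}+(1-\pi)(\pi y)^{-1-\rho_{1,t}}\,u^{\rho_{1,t}}=1 .$$
By the implicit function theorem, $y$ is a smooth function of $(\rho_{1,t},u^{\rho_{1,t}})$ near $u=0$, where $y=1$. So case (ii) applies. □

**6.8. Proof of Theorem 4.3.** We adapt the argument of Carpentier and Kim (2015). Put $n'=n/\log\log n$. There are at least $c\log n$ consecutive integers $l$ for which the solution $\rho(l)$ of $e^{(2\rho+1)l}=n'$ lies in $[\rho_-,\rho_+]$. For each of them, let $\mathbb P_l$ correspond to the constant function
$$f_l=c_0e^{-\rho(l)l}=c_0(e^l/n')^{1/2}=c_0\psi_n^*(\beta,\rho(l)).$$
By (6.4), this family belongs to $\mathcal H(\beta,\rho(l))$. By Lemma 6.5, the Kullback–Leibler divergence of $\mathbb P_l$ from $\mathbb P_0$ is at most $Cc_0^2\log\log n$.

Under $\mathbb P_l$, we have $\xi_{p_n}=\gamma_0+e_l$, where
$$e_l=f_l\Big(1-\frac l{\log(1/p_n)}\Big)\ge cf_l .$$
Moreover, $e_{l+1}/e_l\ge\sqrt e-o(1)>3/2$. So the events $A_l=\{\|\hat\xi-\gamma_0-e_l\|<e_l/5\}$ are disjoint. Fano's inequality gives
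$$\min_l\mathbb P_l(A_l)\le\frac{Cc_0^2\log\log n+\log2}{\log(c\log n)}\le\frac12$$
for small $c_0$ and large $n$, which completes the proof. □
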